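# $b$-Matching Belief Propagation in Memory Independent of $b$

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief propagation for maximum weight $b$-matching can be expressed with two thresholds per node. Its update also reads the current estimate of the matching, however, and storing that estimate takes $\Theta(N^2)$ bits on a dense $N$-node graph with large target degrees. This article shows that the estimate need not be stored. Suppose that weights can be evaluated on demand and that each node initially sends one common message to all its neighbors, as in the usual zero initialization. Then every iterate can be computed exactly in $O(N\log N)$ words of memory, with one pass over the edges and $O(|E|\log N)$ time per iteration. These bounds do not depend on the weights, the target degrees or the number of iterations, and they hold whether or not the run converges. Some condition on the initialization is necessary: from arbitrary initial messages, $\Omega(N^2)$ bits can be required.

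## 1 INTRODUCTION

A perfect $b$-matching of a graph is a subgraph in which each node $i$ has a prescribed degree $b_i$. Max-product belief propagation finds the heaviest one when the graph is bipartite and the optimum is unique (Huang and Jebara, 2007). When weights are computed from node descriptors, the messages take far more space than the input. Huang and Jebara (2011) addressed this by noting that a node sends only two distinct values, $\alpha_i$ and $\beta_i$.

Which of the two values crosses an edge depends on whether the node selected that edge. The selections must therefore be kept as well. They fit in $O(N)$ words for constant $b$, but in general they take $\sum_i b_i$ indices, or a bit for each directed edge. They also cannot be read off the current thresholds, because each selection depends on the one before it. Replaying the whole history recovers them, at a cost of $O(Nt)$ words after $t$ iterations.

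This article asks whether the memory of belief propagation really has to grow with $b$, and shows that it does not, up to a factor of $\log N$. Under the two assumptions in the abstract, every estimate is described by a list of $O(\log N)$ rules, each of which compares an edge weight with numbers stored at its endpoints. The list can be maintained during the run. The main step is a structural fact. Consider the edges that may have changed during a period of $a$ iterations and then stayed fixed for $4a$ more. Their states are described by a single vector of node potentials, and $O(a)$ rounds of Bellman–Ford find that vector.

**Related Work.** The closest work is Huang and Jebara (2011), whose recursion we compute without change. To our knowledge, no earlier exact implementation improves, for general degrees, on storing either the selections or the history. Convergence was studied by Bayati et al. (2005), Huang and Jebara (2007), Sanghavi et al. (2007) and Bayati et al. (2007). From this literature we borrow the use of alternating walks and graph covers, and our directed graph is the residual graph used for flows by Gamarnik et al. (2012). Those analyses compare the messages with an optimal solution. Ours concerns the intermediate estimates, which need not be feasible.

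Representing edge variables implicitly by node variables is a familiar device in streaming optimization (Assadi et al., 2022), and van den Brand et al. (2026) compute minimum cost flows in subquadratic space. Those algorithms do not compute the belief propagation iterates. Our schedule for merging periods is a delayed form of the logarithmic method of Bentley and Saxe (1980), with rebuilding spread over time as in Overmars and van Leeuwen (1981).

**Outline.** Section 2 gives the algorithm and proves its guarantees. Section 3 shows why two simpler encodings fail and why the initialization matters. Section 4 discusses limitations.

## 2 ALGORITHM DESCRIPTION

We first restate belief propagation as a process that directs edges. We then describe how the directions are encoded and how the encoding is maintained.

### 2.1 $b$-Matching Belief Propagation

The input is a simple graph, not necessarily bipartite, with $N$ nodes, edge set $E$, real weights $W_{ij}=W_{ji}$ and target degrees $1\le b_i<\deg(i)$. The neighbors and weights of a node can be listed on demand in constant time each, and they do not count toward memory. A word holds one number or index.

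Let $\sigma_k$ select the $k$'th largest element of a multiset. The recursion of Huang and Jebara (2011) is

$$B^t_{ij}=W_{ij}+\begin{cases}\alpha_j^t&\text{if }A^t_{ji}=0,\\ \beta_j^t&\text{if }A^t_{ji}=1,\end{cases}\tag{1}$$

$$\alpha_i^t=-\sigma_{b_i}(\{B^{t-1}_{ij}\mid j\}),\qquad \beta_i^t=-\sigma_{b_i+1}(\{B^{t-1}_{ij}\mid j\}),\tag{2}$$

$$A^t_{ij}=1\iff B^{t-1}_{ij}\ge-\alpha_i^t.\tag{3}$$

Equivalently, $B^t_{ij}=W_{ij}-\sigma_{b_j}(\{B^{t-1}_{jk}\mid k\ne i\})$. Ties are allowed. We assume a *uniform start*, meaning that $\alpha_i^0=\beta_i^0$ for every $i$. The value of $\mathbf A^0$ is then irrelevant.

Make two copies $i^+,i^-$ of each node. For each ordered pair $(i,j)$ of neighbors, join $i^+$ to $j^-$. For the rest of Section 2, "edge" refers to this double cover, and its $2N$ points are called vertices. Plus vertices are *active* at even times and minus vertices at odd times.

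The *bit* of an edge at time $t$ is $A^t_{ij}$, where the active endpoint is a copy of $i$ and the other endpoint is a copy of $j$. By (1) and (3), the new bit is determined by the previous bit of the same edge, its weight and the thresholds. Since $\alpha\le\beta$, it is nondecreasing in the previous bit.

Direct an edge from plus to minus when its bit is 0, and from minus to plus when its bit is 1. Give the two directions the costs

$$c(i^+,j^-)=-W_{ij},\qquad c(j^-,i^+)=W_{ij}.$$

A vertex $x$ that is active at time $t$ carries the interval

$$[L_t(x),U_t(x)]=\begin{cases}[-\beta_i^t,-\alpha_i^t]&\text{if }x=i^+,\\ [\alpha_i^t,\beta_i^t]&\text{if }x=i^-.\end{cases}$$

An edge is *set* at iteration $t$ if $t=1$ or if its directions at times $t-1$ and $t$ differ.

### 2.2 Encoding the Estimate

A *block* $X=(p,q]$ consists of iterations $p+1,\dots,q$. For each vertex it stores

$$U_X(x)=\min_{p\le\tau\le q}U_\tau(x),\qquad L_X(x)=\max_{p\le\tau\le q}L_\tau(x),\tag{4}$$

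where $\tau$ ranges over the times at which $x$ is active. It also stores a snapshot $\phi_X(x)=U_\tau(x)$, taken at the one time $\tau\in\{q-1,q\}$ at which $x$ is active.

A block of length at least two *captures* an edge if, for at least one ordering $x,y$ of its endpoints,

$$U_X(y)\le L_X(x)+c(x,y).\tag{5}$$

Such a block also stores a potential $\pi_X(x)\in\mathbb R\times\mathbb Z$. These pairs are added componentwise and compared lexicographically. The second coordinate serves only to resolve ties.

A block $(t-1,t]$ of length one keeps the thresholds of times $t-1$ and $t$. It captures an edge if (5) holds for some ordering and, in addition, the update gives the same direction for both values of the previous bit. We call that direction *forced*.

After iteration $t$, the algorithm holds a partition of $(0,t]$ into blocks. Algorithm 1 reads a direction from the newest block that captures the edge.

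**Algorithm 1** Lookup. Returns the current direction of edge $e$.

1. Scan the stored blocks from newest to oldest, and let $X$ be the first that captures $e$.
2. If $X$ has length one, return the forced direction.
3. Otherwise, return the direction $x\to y$ for which $\pi_X(y)<\pi_X(x)+(c(x,y),0)$.

### 2.3 Delayed Merging

To keep the partition short, old blocks are merged. Let $a^*$ be the least power of two that is at least $N$. There is one *job* $(a,q)$ for each $a\in\{2,4,\dots,a^*\}$ and each positive multiple $q$ of $a$. Its block is

$$X=(q-a,q]\ \text{ if }a<a^*,\qquad X=(0,q]\ \text{ if }a=a^*.$$

The job opens after iteration $q+4a$. It runs one round of Bellman–Ford in each of the next $8a$ iterations and closes after iteration $q+12a$.

**Algorithm 2** Iteration $t$ of Belief Propagation with Delayed Merging.

1. For each open job, copy its potential $\pi$ to $\pi'$.
2. For each node $i$:
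   - For each neighbor $j$, let $e$ join the active copy of $i$ to the opposite copy of $j$.
     - If $t>1$, use Algorithm 1 to find the direction $x\to y$ of $e$ at time $t-1$.
     - Compute $B^{t-1}_{ij}$ by (1).
     - For each open job $(a,q)$, check whether its block captures $e$ and no stored block after $q$ does. If so, set $\pi'(y)\leftarrow\min\{\pi'(y),\ \pi(x)+(c(x,y),-1)\}$.
   - Compute $\alpha_i^t,\beta_i^t$ by (2), and discard the row.
3. For each open job, set $\pi\leftarrow\pi'$.
4. Append the block $(t-1,t]$.
5. Close each job with $q+12a=t$: replace the stored blocks inside its block $X$ by $X$, with $\pi_X=\pi$.
6. Open each job with $q+4a=t$: compute $U_X,L_X,\phi_X$, and set $\pi(x)\leftarrow(\phi_X(x),0)$.

### 2.4 Implementation Details

When a job opens, its block is a union of stored blocks (Claim 4). The values $U_X$ and $L_X$ are the pointwise minimum and maximum over these blocks, and $\phi_X$ is copied from the newest of them.

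In Step 2, no stored block after $q$ captures $e$ exactly when the block found by Algorithm 1 ends at or before $q$. One lookup therefore serves all jobs. Selection takes linear time per row (Blum et al., 1973).

Weights are only added, subtracted and compared. With the zero start and integer weights of magnitude at most $w$, the thresholds at time $t$ have magnitude at most $tw$. A potential adds at most $8a\le t$ edge costs to a threshold. Words of $O(\log(Ntw))$ bits therefore suffice in that case.

### 2.5 Analysis

We begin with the inequalities that a single update imposes.

**Claim 1.** *Let $t\ge1$, and let an edge point $x\to y$ at time $t$.*

*(a) If $y$ is active at $t$, then $U_t(y)\le U_{t-1}(x)+c(x,y)$. If $x$ is active at $t$, then $L_t(x)\ge L_{t-1}(y)-c(x,y)$.*

*(b) If $x$ is active at $t$ and another edge points $v\to x$ at time $t$, then $U_{t-1}(v)+c(v,x)>L_{t-1}(y)-c(x,y)$.*

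*(c) If the edge is set at $t$, then $U_\tau(y)\le L_{\tau'}(x)+c(x,y)$, where $\tau$ and $\tau'$ are the times in $\{t-1,t\}$ at which $y$ and $x$, respectively, are active.*

*Proof.* For a vertex $\xi$ active at $t$ and a neighbor $v$, put

$$z(v,\xi)=c(v,\xi)+\begin{cases}U_{t-1}(v)&\text{if }v\to\xi\text{ at time }t-1,\\ L_{t-1}(v)&\text{otherwise.}\end{cases}$$

By (1), this is the belief of $\xi$ about $v$ when $\xi$ is a plus vertex, and its negative when $\xi$ is a minus vertex. A selected belief is at least $-\alpha$. An unselected belief is at most $-\beta$ and strictly less than $-\alpha$. For either sign of $\xi$, the following therefore hold at time $t$:

- incoming edges have $z\ge U_t(\xi)$;
- outgoing edges have $z\le L_t(\xi)$;
- every incoming edge has strictly larger $z$ than every outgoing edge.

Since $L_{t-1}(v)\le z(v,\xi)-c(v,\xi)\le U_{t-1}(v)$, parts (a) and (b) follow.

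For (c), suppose that the edge pointed $y\to x$ at time $t-1$. If $y$ is active, then $U_t(y)\le z(x,y)=c(x,y)+L_{t-1}(x)$. If $x$ is active, then $L_t(x)\ge z(y,x)=U_{t-1}(y)-c(x,y)$. For $t=1$ these formulas hold regardless of the previous direction, because $L_0=U_0$. □

Two properties of capture follow.

**(C1)** A block captures every edge that is set during it.

**(C2)** If $X\subseteq X'$, then $X'$ captures every edge that $X$ captures.

Property (C2) is immediate from (4), and (C1) follows from Claim 1(c). For a block of length one, (C1) also needs the direction to be forced. At $t=1$ this follows from the uniform start. For $t>1$, it holds because a nondecreasing map of $\{0,1\}$ that changes some input is constant.

We next chain these inequalities along a walk $x_0,\dots,x_n$. Call the edge from $x_{k-1}$ to $x_k$ arc $k$, and let $d_k$ be the total cost of the first $k$ arcs. Whenever $x_k$ is active at $\tau$, write

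$$u(k,\tau)=U_\tau(x_k)-d_k,\qquad \ell(k,\tau)=L_\tau(x_k)-d_k.$$

An *upper ray* takes steps $(k-1,\tau-1)\to(k,\tau)$, and a *lower ray* takes steps $(k,\tau-1)\to(k-1,\tau)$. Either step *crosses arc $k$ at time $\tau$*. It is *legal* if that arc points $x_{k-1}\to x_k$ at time $\tau$.

By Claim 1(a), $u$ never increases along a legal upper ray, and $\ell$ never decreases along a legal lower ray. If both rays step legally into $(k,\tau)$, Claim 1(b) gives $u(k-1,\tau-1)>\ell(k+1,\tau-1)$. This yields a meeting rule.

**(M)** If a legal upper ray from $(f,\tau)$ meets a legal lower ray from $(g,\tau')$ after at least one step of each, then $u(f,\tau)>\ell(g,\tau')$.

The next claim is the main step. It says that a long walk through captured edges that have stopped changing is always beaten by one of its suffixes.

**Claim 2.** *Let $X=(p,q]$ and $a=q-p$. Let $x_0,\dots,x_n$, with $n=6a+3$, be a walk following the directions at time $q$. Suppose that $X$ captures all its edges and that none is set in $(q,q+4a]$. Then, for some $1\le r\le n$,*

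$$\phi_X(x_r)<\phi_X(x_0)+d_r.$$

*Proof.* Let $s_k$ be the larger of $p$ and the last iteration up to $q$ at which arc $k$ is set. Then $p\le s_k\le q$, and crossing arc $k$ is legal at all times in $[s_k,q+4a]$.

Put $k_0=3a+3$, choose an arc $h$ maximizing $s_h-|h-k_0|/2$, and let $s=s_h$. Comparison with arc $k_0$ gives $|h-k_0|\le2a$. Maximality and the triangle inequality give $s_k\le s+|k-h|/2$ for all $k$. Since the $s_k$ are integers,

$$s_k\le s+|k-h|-1\qquad\text{for }k\ne h.\tag{6}$$

We find positions $f,g\in\{h-1,h\}$ and times $\tau,\tau'\in[p,q]$ with

$$u(f,\tau)\le\ell(g,\tau'),\tag{7}$$

such that the upper ray from $(f,\tau)$ and the lower ray from $(g,\tau')$ are legal through time $q+4a$, for as long as they remain on the walk.

*Case $s>p$.* Arc $h$ is set at $s$, so Claim 1(c) gives (7) with $f=h$, $g=h-1$ and $\{\tau,\tau'\}=\{s-1,s\}$. Neither ray crosses arc $h$. Any other arc $k$ is crossed no earlier than time $s-1+|k-h|$, which is at least $s_k$ by (6).

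*Case $s=p$.* The block captures arc $h$. Depending on the ordering in (5), we obtain (7) with $(f,g)=(h,h-1)$ or $(h-1,h)$, at times attaining the extrema in (4). Any arc $k$, including $h$, is crossed no earlier than time $p+|k-h|\ge s_k$.

In both cases $a+2\le f,g\le5a+3$.

Let $\theta\in\{q-1,q\}$ be the time at which $x_0$ is active. The upper ray from $(0,\theta)$ crosses arcs only at times at least $q$, so it is also legal through time $q+4a$.

Put $m=(g+\tau'-\theta)/2$. This is an integer, because $x_0$ is active at $\theta$ and $x_g$ is active at $\tau'$. Since $-a\le\tau'-\theta\le1$ and $g\ge a+2\ge3$, we have $1\le m\le g-1$. The upper ray from $(0,\theta)$ thus meets the lower ray from $(g,\tau')$ at position $m$, after at least one step of each. The meeting time is

$$\frac{\theta+\tau'+g}{2}\le q+\frac{5a+3}{2}\le q+4a.$$

Hence (M) gives $u(0,\theta)>\ell(g,\tau')$.

Finally, follow the upper ray from $(f,\tau)$ until time $q$. It is then at position $r=f+q-\tau$, and $1\le r\le6a+3$. Therefore

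$$\phi_X(x_0)=u(0,\theta)>\ell(g,\tau')\ge u(f,\tau)\ge u(r,q)=\phi_X(x_r)-d_r.\qquad□$$

The oldest block has unbounded length, so it needs a statement that does not depend on that length.

**Claim 3.** *A simple directed cycle at time $q\ge1$ has positive cost if none of its edges is set in $(q,q+N]$.*

*Proof.* Write the cycle as $x_0,\dots,x_n=x_0$, where $n$ is even and $4\le n\le2N$. Let $s$ be the last iteration up to $q$ at which one of its edges is set, and number the cycle so that this edge is arc 1. Claim 1(c) gives $u(1,\tau)\le\ell(0,\tau')$ with $\{\tau,\tau'\}=\{s-1,s\}$.

The upper ray from $(1,\tau)$ and the lower ray from $(n,\tau')$ meet at position $n/2$ or $n/2+1$, at time $s-1+n/2$. Each takes at least one step, and all steps occur in $[s,q+N]$, so they are legal. By (M),

$$\ell(0,\tau')\ge u(1,\tau)>\ell(n,\tau')=\ell(0,\tau')-d_n.$$

Thus $d_n>0$. □

**Claim 4.** *While a job is open, its block is a union of stored blocks. At any time there are $O(\log N)$ stored blocks and open jobs.*

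*Proof.* Any two blocks used by the algorithm are disjoint or nested. If the block of job $(a,q)$ lies strictly inside that of $(a',q')$, then $a\le a'$ and $q\le q'$, with at least one inequality strict. The larger job therefore closes later. This proves the first statement, and it shows that Step 5 preserves the partition.

Consider a block of length $a<a^*$ ending at $q$, including the case $a=1$. It lies inside the block of a job $(2a,q')$ with $q'\le q+a$, and so it is removed by time $q+25a$. Hence $O(1)$ blocks of each such length are stored. At most one stored block comes from a job with $a=a^*$, and at most eight jobs are open for each $a$. □

**Theorem 1.** *In the model of Section 2.1, from any uniform start, Algorithm 2 computes the thresholds of (1)–(3) exactly for every $t$. It uses $O(N\log N)$ words, and each iteration takes one pass over the rows and $O(|E|\log N)$ time. After iteration $t$, any entry $A^t_{ij}$ or $B^t_{ij}$ can be computed in $O(\log N)$ time from $W_{ij}$ and $O(\log N)$ words stored for each of $i$ and $j$.*

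*Proof.* We maintain the following invariant by induction on $t$. Let $X=(p,q]$ be a stored block of length at least two. Every edge captured by $X$ and by no later stored block satisfies

$$\pi_X(y)\le\pi_X(x)+(c(x,y),-1),\tag{8}$$

where $x\to y$ is its direction at time $q$.

*The invariant makes lookups correct.* Every edge is set at iteration 1, so by (C1) some block captures it. Let $X=(p,q]$ be the newest such block. By (C1) again, the edge has not been set since $q$. If $X$ has length one, the forced direction is correct. Otherwise, (8) shows that the test in Algorithm 1 holds for the true direction. It then fails for the reverse direction, because $c(y,x)=-c(x,y)$. The next iteration therefore computes the correct beliefs and thresholds.

*The invariant persists.* By (C2), appending and merging later blocks can only enlarge the set of edges that they capture. It thus suffices to establish (8) when the job $(a,q)$ for $X$ closes.

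Let $K=8a$, and let $D_k$ be the set of arcs that the job relaxes in its $k$'th round. By (C1) and the correctness of earlier lookups, these arcs have their directions from time $q$. By (C2),

$$D_1\supseteq D_2\supseteq\dots\supseteq D_K.$$

Every edge of $D_1$ is captured by $X$. None is set in $(q,q+4a]$, because the stored blocks cover that period before the first round.

Call a walk of at most $K$ arcs *admissible* if its $k$'th arc lies in $D_k$ for every $k$. Give a walk $x_0,\dots,x_n$ the value $(\phi_X(x_0)+d_n,-n)$. After $k$ rounds, $\pi(y)$ is the least value of an admissible walk to $y$ with at most $k$ arcs. This follows by induction on $k$. An admissible walk with exactly $k$ arcs ends with an arc of $D_k$. Conversely, nesting allows any arc of $D_k$ to be appended to an admissible walk with fewer than $k$ arcs.

Deleting a prefix or a cycle from an admissible walk never moves a remaining arc to a later position, so the result is admissible. If $a<a^*$, Claim 2 then shows that a walk of least value has at most $6a+2$ arcs. If $a=a^*$, then $4a\ge N$, and Claim 3 shows that such a walk repeats no vertex, so it has at most $2N-1$ arcs. In both cases it has fewer than $K$ arcs.

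Now take $x\to y$ in $D_K$ and append it to a walk of least value ending at $x$. The result is admissible, which proves (8) on $D_K$. When the job closes, $D_K$ contains every edge that the invariant concerns.

*Resources.* Each block or job stores $O(1)$ words per node, and a row needs $O(N)$ temporary words. Claim 4 gives the space bound, and it also gives $O(\log N)$ time per edge in Step 2. Jobs that open at the same time have disjoint blocks, so Step 6 reads each stored block at most once. All steps other than Step 2 therefore take $O(N\log N)$ time, and $N\le|E|$ because all degrees are at least two. Finally, a lookup reads only the weight and the values stored at the two endpoints. □

The proof uses the selection rule (2) only through the fact that no belief falls strictly between the two selected values.

**Corollary 1.** *Theorem 1 remains true if (2) is replaced by any rule, computable in time and space linear in the row length, that chooses $\alpha_i^t\le\beta_i^t$ with no belief $B_{ij}^{t-1}$ strictly between $-\beta_i^t$ and $-\alpha_i^t$.*

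This covers target degrees that change between iterations. It also covers belief propagation for degrees *at most* $b_i$, in which both values in (2) are replaced by their minimum with zero.

## 3 ADVERSARIAL EXAMPLES

The first two examples rule out simpler encodings. The third shows that Theorem 1 cannot hold for arbitrary initial messages.

### 3.1 A Single Potential

By linear programming duality, a unique optimal bipartite $b$-matching has the form $\{ij\mid W_{ij}\ge y_i+y_j\}$ for some node values $y$. Intermediate estimates need not have this form.

Take four rows with $b=1$ and two columns with $b=2$, and use the zero start. Give the columns the weights $(9,0,9,0)$ and $(10,0,6,4)$. The beliefs $B^1$ of rows 1 and 2 are $(9,6)$ and $(-9,-6)$. At iteration 2, row 1 therefore selects only column 1, and row 2 selects only column 2. A representation by node values would imply $W_{11}+W_{22}>W_{12}+W_{21}$, but these sums are 9 and 10.

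### 3.2 A Bounded History

One might instead keep the last few thresholds and list the entries that they fail to determine.

**Claim 5.** *For all $k,m\ge1$, there is a bipartite instance with $N=8km$ and $b=m$ for which, from the zero start, the following holds. Any fixed function of $W_{ij}$ and the thresholds of $i$ and $j$ at times $3k,\dots,4k$ is wrong on at least $N^2/(64k)$ entries $A^{4k}_{ij}$.*

*Proof.* Arrange $8k$ layers of $m$ nodes in a cycle. Join layers $r-1$ and $r$ completely, with weight $w_r$, where $w_1=1$ and all other weights are zero.

By symmetry, a node of layer $r$ has one belief $\lambda_t(r)$ toward layer $r-1$ and one belief $\rho_t(r)$ toward layer $r+1$ in $\mathbf B^{t-1}$. The $m$'th largest of $m$ copies of one number and $m-1$ copies of another is always the former. Hence, with indices taken modulo $8k$,

$$\lambda_t(r)=\sum_{s=0}^{t-1}(-1)^sw_{r-s},\qquad \rho_t(r)=\sum_{s=0}^{t-1}(-1)^sw_{r+1+s}.$$

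For $3k\le t\le4k$ and $1\le r\le2k+1$, this gives $\lambda_t(r)=(-1)^{r-1}$ and $\rho_t(r)=0$. Throughout this period, $(\alpha,\beta)$ equals $(-1,0)$ in these odd layers and $(0,1)$ in these even layers.

Each node in layers $2,4,\dots,2k$ selects all $m$ edges to the next layer and none of the $m$ edges to the previous layer. This gives $km^2=N^2/(64k)$ ones and equally many zeros, all with the same weight and the same threshold histories. □

A scheme of this particular kind therefore stores $\Omega(kN+N^2/k)=\Omega(N^{1.5})$ items in the worst case, whichever $k$ it uses.

### 3.3 Arbitrary Initial Messages

**Claim 6.** *If the initial state is unrestricted and $4$ divides $N$, there is a fixed instance on which any encoding of $\mathbf A^t$ needs $N^2/16$ bits in the worst case, for every $t$.*

*Proof.* Take $K_{n,n}$ with $n=N/2$, zero weights and $b=n/2$. Let $\mathbf A^0$ be any perfect $b$-matching, and put $\alpha^0=-1$ and $\beta^0=1$. The beliefs are $1$ on the matching and $-1$ off it, so this state is a fixed point of (1)–(3). Tiling the $n\times n$ matrix with $2\times2$ permutation matrices gives $2^{n^2/4}$ distinct choices. □

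The compression in Theorem 1 is thus a property of the states that belief propagation can reach from a uniform start.

## 4 DISCUSSION

With weights available on demand and a uniform start, belief propagation for $b$-matching runs exactly in $O(N\log N)$ words. Up to a logarithmic factor, this extends the linear memory bound of Huang and Jebara (2011) from constant degrees to all degrees. Because the iterates are unchanged, existing convergence guarantees apply as they stand.

The result is asymptotic, and the algorithm has not been implemented. For $b=O(\log N)$, storing the selections directly is at least as good. The merging jobs also read every edge in every iteration, so the running time savings of sufficient selection are not retained. It remains open whether those savings can be combined with memory independent of $b$, and whether $O(N)$ words suffice.
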